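\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\xv{\mathbf{x}}
\def\yv{\mathbf{y}}
\def\ev{\mathbf{e}}
\def\EC{\mathcal{E}}
\def\DC{\mathcal{D}}
\def\FC{\mathcal{F}}
\def\eps{\epsilon}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Sparse Inductive Matrix Completion in Time Linear in the Number of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Inductive Matrix Completion in Linear Time}
\institute{}
\maketitle

\begin{abstract}
We study inductive matrix completion with \(d\) arbitrary bounded side features and the squared or logistic loss. We give algorithms that predict within \(\eps\) of the best bilinear model of \(\ell_1\)-norm \(B\), in time linear in \(d\) (up to logarithms) and polynomial in the sample size. Let \(n\) be the smaller side of the matrix, \(\rho=\eps/B\) and \(n\ge\rho^{-10}\). Up to logarithms, the algorithms need \(\sqrt n/\rho^{2}\) entries under a known product sampling distribution, \(n^{2/3}/\rho^{4/3}\) under an unknown one, and \(n/\rho^{2}\) under arbitrary sampling. For small \(\eps\) and \(d/2\) features per side, we prove lower bounds at the same three sample sizes, the last two for tall matrices. With fewer entries, every method must pass \(\Omega(\rho^2 d)\) bits between the row features and the column features. This bound is unconditional and applies to alternating factorization schemes. Moreover, for \(n=d^{o(1)}\), a linear-time learner with fewer entries would solve the light bulb problem in almost linear time.
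\end{abstract}

\section{Introduction}
\label{sec:intro}
Inductive matrix completion (IMC) predicts the entries of a partially observed \(n_1\times n_2\) matrix by a bilinear form \(\xv_i^\T W\yv_j\) in known row and column features~\cite{Xu,Jain}. Good features make prediction possible when most rows and columns contain no observation at all. In applications the features are numerous and few of them matter, so they have to be selected.

Nazarov, Shirokikh, Burkina, Fedonin and Panov~\cite{SGIMC} proposed sparse group IMC (SGIMC), which writes \(W=UV^\T\) and puts a group-lasso penalty on both factors. The method has two attractions. Its global minimizer needs a sample that is only logarithmic in the numbers \(d_1,d_2\) of features. Also, one sweep of alternating minimization takes time linear in \(d=d_1+d_2\), whereas the Lasso over all pairs of features has \(d_1d_2\) variables. However, the sweeps are not known to reach the global minimizer, and~\cite{SGIMC} asks for a globally convergent algorithm that allows sparsity and non-quadratic losses. The question behind this request is whether feature selection with a global guarantee is possible at linear cost.

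We show that the answer is governed by a quantity absent from the statistical bound, namely the matrix size \(n=\min(n_1,n_2)\). A useful pair of features may be invisible in all marginal correlations. But in the product of two labels from the same column the column feature appears squared, so the row feature can be tested alone. Such collisions start at about \(\sqrt n\) observations. Our contributions, for the squared and logistic losses, are the following.
\begin{itemize}
\item We give a linear-time algorithm whose risk is within \(\eps\) of the \emph{global} SGIMC optimum at every rank. Under uniform sampling it needs about \(\sqrt n\,B^2/\eps^2\) entries for large \(n\), where \(B\) bounds \(\|U\|_{2,1}\|V\|_{2,1}\). The features need only be bounded. The output uses few features, but it may have a larger norm and rank than the comparator.
\item We treat three sampling models. For large \(n\), the sample sizes are those of uniformity testing, closeness testing and distribution learning on \(n\) points.
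\item We prove lower bounds at these three sizes for learners that compete with the convex hull of the SGIMC class, using tall matrices in the last two models. The bounds are unconditional for alternating schemes with finite precision. For general algorithms they are reductions from the light bulb problem.
\end{itemize}
Section~\ref{sec:related} reviews the literature and Section~\ref{sec:problem} states the problem. The algorithm is described in Section~\ref{sec:algorithm} and the theorems in Section~\ref{sec:theory}. Section~\ref{sec:conclusion} concludes, and the proofs are in the appendix.

\subsection{Related work}
\label{sec:related}
Recovery guarantees for IMC without feature selection appear in~\cite{Xu,Jain,Zhang,Zilber,YangMa}. They assume incoherent features and need at least of order \(d\) entries. Sparse models were studied in~\cite{Lu}, by a convex program over the whole of \(W\), and in~\cite{Soni}, by a combinatorial estimator.

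Fast interaction search has been studied in regression. The tests of~\cite{Shanmugam} require structural conditions on the model. The time exponent of~\cite{xyz} tends to \(2\) for weak interactions. The method of~\cite{IntHT} assumes restricted strong convexity and smoothness. Its sketch size is proportional to the squared Frobenius norm of a minibatch gradient, which is of order \(d^2/m\) for \(m\) noisy labels and random sign features. We know of no earlier guarantee that is linear in \(d\), allows arbitrary features and uses \(o(n)\) entries.

Finding one correlated pair among \(D\) variables is the light bulb problem of L.~Valiant~\cite{LValiant}. Following G.~Valiant~\cite{GValiant}, the paper~\cite{KKK} solves it in time \(D^{2\omega/3+o(1)}\), where \(\omega\) is the matrix multiplication exponent. This is the best published bound we know for small constant correlation. It gives the exponent \(3/2\) with the recent bound \(\omega\le9/4\) of~\cite{omega}, and \(4/3\) even if \(\omega=2\). Communication bounds for detecting correlations, with samples rather than features split between machines, are proved in~\cite{Dagan}.

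We borrow several ideas. Collision statistics, flattening by a preliminary sample and masking by heavy elements come from distribution testing~\cite{Batu,Paninski,Chan,DK}. Products of two labels from one task or row are used for subspace estimation in~\cite{Kong,Cao}. Our projection arguments are relatives of weak regularity~\cite{FK} and of conditioning on random variables~\cite{BRS}. The fitting step is the Frank--Wolfe method~\cite{Jaggi}. The upper bound for arbitrary sampling is a standard group-lasso bound~\cite{Maurer}, and in that model only the lower bound is new.

\section{Inductive matrix completion at linear cost}
\label{sec:problem}
Let \(X\in[-1,1]^{n_1\times d_1}\) and \(Y\in[-1,1]^{n_2\times d_2}\) have rows \(\xv_i\) and \(\yv_j\). After a transposition we may assume \(n=n_2\le n_1\). We observe \(m\) i.i.d.\ triples \((i,j,\ell)\), where \((i,j)\sim\pi\) and the label \(\ell\in[-1,1]\) has conditional mean \(M_{ij}\). Nothing else is assumed about \(X\), \(Y\) or \(M\). For a distribution \(\mu\), we write \(\|\cdot\|_\mu\) for the \(L_2(\mu)\) norm.

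The squared loss \(\frac12(\ell-p)^2\) and, for \(\ell=\pm1\), the logistic loss \(\ln(1+e^{-2\ell p})\) both equal \(\psi(p)-\ell p\) up to a function of \(\ell\). Here \(\psi(p)=p^2/2\) and \(\psi(p)=\ln\cosh p\), respectively. The risk of a prediction matrix \(f\) is
\[
r(f)=\EE\,[\psi(f_{ij})-\ell f_{ij}].
\]

\begin{definition}
Let \(B\ge1\), \(0<\eps\le1\) and \(\rho=\eps/B\). A \((B,\eps)\)-learner is an algorithm that, on every instance, returns with probability at least \(0.9\) a prediction \(f\) with
\[
r(f)\le\min_{\|W\|_{1}\le B}r(XWY^\T)+\eps,\qquad \|W\|_1=\textstyle\sum_{a,b}|W_{ab}|.
\]
\end{definition}
Let \(\|U\|_{2,1}\) be the sum of the Euclidean norms of the rows of \(U\). As noted in~\cite{SGIMC}, \(\|UV^\T\|_1\le\|U\|_{2,1}\|V\|_{2,1}\). The \(\ell_1\)-ball is therefore the convex hull of the SGIMC class \(\|U\|_{2,1}\|V\|_{2,1}\le B\), at any rank. With unlimited time, \(O(\rho^{-2}\ln d)\) observations suffice, by the Rademacher argument of~\cite{SGIMC}.

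We consider three sampling models and attach a sample size \(m_*\) to each.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
(K) & \(\pi=P\otimes Q\) with known \(P,Q\), e.g.\ uniform & \(m_*=n^{1/2}\rho^{-2}\)\\
(U) & \(\pi=P\otimes Q\) with unknown \(P,Q\) & \(m_*=n^{2/3}\rho^{-4/3}\)\\
(A) & arbitrary \(\pi\) & \(m_*=n\rho^{-2}\)\\
\hline
\end{tabular}
\end{center}
Time is counted in arithmetic operations, with random access to \(X\) and \(Y\). In model (K), sampling from \(P,Q\) and evaluating \(Q_j\) have unit cost.

We also measure how much the two sides interact. In a \emph{two-machine implementation}, one machine holds \(X\) and the other holds \(Y\). Both see the observations and share random bits, and their computing power is unlimited. Only their communication is counted.

\section{Algorithm}
\label{sec:algorithm}
The algorithm works for any convex \(\psi\) such that \(|\psi'|\le1\) and \(\psi'\) is \(1\)-Lipschitz. For the squared loss we run it with the Huber function \(\tilde\psi\), equal to \(p^2/2\) on \([-1,1]\) and to \(|p|-1/2\) elsewhere, and clip each prediction \(p\) to \(\bar p\in[-1,1]\). Nothing is lost, because
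\[
\bar p^{\,2}/2-\ell\bar p\le\tilde\psi(p)-\ell p\le p^2/2-\ell p .
\]
We begin with product sampling. Put \(\delta=\rho/14\). Every stage uses fresh observations, and \(C\) denotes a large absolute constant.

\subsection{Preparation}
We first choose a known distribution \(\nu\) on the columns and a number \(\kappa\). In model (K), discard the columns with \(Q_j=0\) and put \(\nu=Q\), \(\kappa=1\). In model (U), take \(m_0=\min\{n,\lceil m_*\rceil\}\) observations. If \(N_j\) of them fall in column \(j\), put \(\nu_j=(1+N_j)/(n+m_0)\), and put \(\kappa=200n/m_0\). Set
\begin{gather*}
K=\lceil16\kappa/\delta^2\rceil,\qquad R=\lceil\log_2(100d_1)\rceil,\qquad t=\lceil C(K^2+KR\delta^{-4})\ln d\rceil,\\
m_1=\lceil100\sqrt{2n\kappa}/\delta^2\rceil,\qquad m_2=\lceil CKR\delta^{-2}\ln d\rceil .
\end{gather*}
Draw independent pilot samples of size \(t\) from \(P\), \(Q\) and \(\nu\), with empirical distributions \(\hat P,\hat Q,\hat\nu\). In model (U) the first two are the rows and columns of \(t\) observations. Define Euclidean norms on \(\RR^{d_1}\) and \(\RR^{d_2}\) by
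\[
\|u\|_X^2=\|u\|_2^2+\|Xu\|_{\hat P}^2,\qquad
\|v\|_Y^2=\|v\|_2^2+\|Yv\|_{\hat Q}^2+\|Yv\|_{\hat\nu}^2 .
\]
Projections in these spaces refer to these norms. Basis vectors satisfy \(\|\ev_a\|_X^2\le2\) and \(\|\ev_b\|_Y^2\le3\).

\subsection{Screening by collisions}
The labels enter the risk of \(W\) only through \(\Sigma=\EE[\ell\,\xv_i\yv_j^\T]\), which is too large to compute. Define the \emph{energy} of \(u\in\RR^{d_1}\) by
\[
\EC(u)=\sum_j\frac{Q_j^2}{\nu_j}F_j(u)^2,\qquad F_j(u)=\sum_iP_iM_{ij}\,\xv_i^\T u .
\]
Since \(u^\T\Sigma v=\sum_jQ_jF_j(u)\,\yv_j^\T v\), the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cert}
|u^\T\Sigma v|\le\sqrt{\EC(u)}\,\|Yv\|_\nu .
\end{equation}
A direction of small energy is thus nearly useless in combination with every column feature.

The energy can be estimated without \(Y\). Take two batches of \(m_1\) observations, indexed by \(e\) and \(e'\), and put
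\[
\hat\EC(u)=\frac1{m_1^2}\sum_{e,e':\,j_e=j_{e'}}\frac{(\ell_e\xv_{i_e}^\T u)(\ell_{e'}\xv_{i_{e'}}^\T u)}{\nu_{j_e}} .
\]
We say that \(u\) \emph{passes} if the median of \(\lceil C\ln d\rceil\) independent copies of \(\hat\EC(u)\) is at most \(\delta^2/2\).

If the features are correlated, all of them may have large energy. We therefore test residuals. Start with \(A=\{1,\dots,d_1\}\) and \(T=\emptyset\), and repeat the following round at most \(R\) times, until \(A\) is empty.
\begin{enumerate}
\item Draw \(k\) uniformly from \(\{0,\dots,K-1\}\). Draw \(a_1,\dots,a_k\) independently and uniformly from \(A\), and add them to \(T\).
\item For each \(a\in A\), let \(z_a\) be the projection of \(\ev_a\) onto the span of \(\ev_{a_1},\dots,\ev_{a_k}\), and let \(\xi_a=\ev_a-z_a\).
\item Test all these \(\xi_a\) on one fresh collection of batches. If \(\xi_a\) passes, remove \(a\) from \(A\) and keep \(z_a,\xi_a\).
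\end{enumerate}
If \(A\) is not empty at the end, the algorithm returns zero.

\subsection{Fitting}
\label{sec:fit}
Let \(\hat\Sigma\) be the mean of \(\ell\,\xv_i\yv_j^\T\) over \(m_2\) observations. Only its rows in \(T\) are computed. An \emph{atom} is a matrix paired with an estimate of its inner product with \(\Sigma\). There are two types:
\begin{itemize}
\item[I.] \((u\ev_b^\T,\;u^\T\hat\Sigma\ev_b)\), where \(u\) is supported on \(T\) and \(\|u\|_X\le2\);
\item[II.] \((\xi_av^\T,\;0)\), where \(v\) has at most \(3/\delta^2\) nonzero coordinates and \(\|v\|_Y\le2\).
\end{itemize}
Let \(\DC\) be \(B\) times the convex hull of all sums of one atom of each type. On \(\DC\) consider the convex function
\[
\Phi(W,q)=\hat\Psi(W)-q,\qquad\hat\Psi(W)=\EE_{\hat P\otimes\hat Q}\,\psi(\xv_i^\T W\yv_j).
\]
We make \(\lceil100B/\delta\rceil\) Frank--Wolfe steps from zero, with step sizes \(2/(k+2)\), \(k=0,1,\dots\), and return the last matrix \(\hat W\).

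At the current point, put \(g_{ij}=\psi'(\xv_i^\T W\yv_j)\) and \(G=\EE_{\hat P\otimes\hat Q}[g_{ij}\xv_i\yv_j^\T]\). The matrix \(G\) is never formed. The step goes towards \(B\) times the sum of the following two atoms.

\subsubsection{The atom of type I.}
For each \(b\), minimize \(u^\T(G-\hat\Sigma)\ev_b\) over the ellipsoid of admissible \(u\). Keep the best \(b\).

\subsubsection{The atom of type II.}
For each pilot row \(i\), put \((Hv)_i=\EE_{j\sim\hat Q}[g_{ij}\yv_j^\T v]\). Start with \(T'=\emptyset\), and let \(\Pi\) be the projection onto the vectors supported on the current \(T'\). While some \(b\) satisfies \(\|H(\ev_b-\Pi\ev_b)\|_{\hat P}>\delta\), add it to \(T'\). Then, for each \(a\), minimize \(\xi_a^\T Gv\) over \(v\) supported on \(T'\) with \(\|v\|_Y\le2\). Keep the best \(a\).

\subsection{Arbitrary sampling}
In model (A), find at most \(n\) columns of \(Y\) that span \(\mathrm{col}(Y)\). Then minimize the empirical risk by Frank--Wolfe steps over
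\[
\FC=B\cdot\conv\{X\ev_aw^\T:\ a\le d_1,\ w\in\mathrm{col}(Y),\ \|w\|_2\le\sqrt n\}.
\]
A step requires one Euclidean projection onto \(\mathrm{col}(Y)\) for each \(a\).

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Above the threshold}
The first result is proved in Appendix~\ref{app:upper}.
\begin{theorem}
\label{thm:upper}
For the squared and logistic losses, the algorithm of Section~\ref{sec:algorithm} is a \((B,\eps)\)-learner with
\[
m=O(\ln^2d)\cdot
\begin{cases}
n^{1/2}\rho^{-2}+\rho^{-4}&\text{in model (K)},\\
n^{2/3}\rho^{-4/3}+\rho^{-8}&\text{in model (U)},\\
n\rho^{-2}&\text{in model (A)}.
\end{cases}
\]
Its prediction is \(X\hat WY^\T\), clipped in the case of the squared loss. The matrix \(\hat W\) is computed in time \(d\cdot\poly(m)\). Two machines can compute it by exchanging \(\poly(m)\) indices and entries of \(X\) and \(Y\).

Under uniform sampling the expected time is \(O(m\ln m)+d\cdot\poly(1/\rho,\ln d)\), and \(\hat W\) has \(O(\rho^{-2}\ln d)\) nonzero rows and \(O(B\rho^{-3})\) nonzero columns.
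\end{theorem}
The term \(m_*\) dominates when \(n\ge\rho^{-4}\) in model (K), and when \(n\ge\rho^{-10}\) in model (U). For uniform sampling and \(m\le n\), the excess risk is thus of order \(Bn^{1/4}/\sqrt m\) up to logarithms. With unlimited time it is of order \(B/\sqrt m\). We next show that the factor \(n^{1/4}\) is not an artifact of our method.

\subsection{Below the threshold}
In the \emph{light bulb problem} with dimension \(D\) and correlation \(\theta_0\), we receive i.i.d.\ pairs \((\phi,\phi')\in\{\pm1\}^D\times\{\pm1\}^D\). Under the null hypothesis they are uniform. Under the planted hypothesis they have density \(1+\theta_0\phi_a\phi'_b\) with respect to the uniform law, for one hidden, uniformly random pair \((a,b)\). A solution is a test with error at most \(1/3\) under each hypothesis.

In this subsection costs are worst-case, and they include producing all \(n_1n_2\) predictions on one machine. The proof is in Appendix~\ref{app:lower}.
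\begin{theorem}
\label{thm:lower}
For each \(\theta_0\in(0,1]\) there is \(c>0\) such that the following holds for either loss and in each of the three models. Let \(B\ge1\), \(\eps\le c\), \(n\ge\rho^{-4}\), \(d_1=d_2\ge\rho^{-2}\) and \(n_1=n^3\). In model (K), the sampling may be restricted to the uniform law, and \(n_1\) may be any integer from \(n\) to \(n^3\). Suppose that a \((B,\eps)\)-learner for these dimensions uses \(m\le c\,m_*\) observations.
\begin{enumerate}
\item[(a)] Every two-machine implementation of it exchanges \(\Omega(\rho^2d)\) bits.
\item[(b)] If it runs in time \(\mathcal T\), then the light bulb problem with dimension \(\lfloor\rho^2d_1\rfloor\) and correlation \(\theta_0\) can be solved from \(n^2\) pairs in time \(\mathcal T+d\cdot\poly(n)\).
\end{enumerate}
\end{theorem}
The hard instances have features in \(\{0,\pm1\}\). For such features and \(n\ge\rho^{-10}\), the required communication falls from \(\Omega(\rho^2d)\) to \(\poly(n,\ln d)\) bits as \(m\) grows from \(c\,m_*\) to \(Cm_*\ln^2d\). This uses no complexity assumption. By part (b), a learner below the threshold with time \(d\cdot\poly(n)\) and \(n=d^{o(1)}\) would solve the light bulb problem in time \(D^{1+o(1)}\).

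Call a method \emph{alternating} if it has the following form. The factor \(U\in\RR^{d_1\times k}\) is initialized without \(Y\), and its updates depend on \(Y\) only through the successive products \(YV\). The same holds with the two sides exchanged. The prediction is a function of the final \(XU\) and \(YV\). The Gauss--Seidel scheme of~\cite{SGIMC}, started from random factors, is alternating for any separate penalties on \(U,V\) and any inner solver.
\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower}, suppose that an alternating learner makes \(N\) sweeps at rank \(k\) and stores the entries of \(XU\) and \(YV\) with \(L\) bits. Then \(NkL=\Omega(\rho^2d/n_1)\).
\end{corollary}
Indeed, a sweep exchanges \((n_1+n_2)kL\) bits. If \(n\) and \(L\) are \(d^{o(1)}\) and every sweep writes dense factors, the total work is \(d^{2-o(1)}\). Below the threshold, such a factorization saves essentially nothing over the Lasso on all pairs.

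The dependence on \(B\) in Theorem~\ref{thm:lower} uses the whole \(\ell_1\)-ball, but the exponents of \(n\) do not. With \(\rho\) replaced by \(\sqrt\eps\), the theorem holds even if the learner only has to compete with matrices \(W\) that have one nonzero entry. These belong to the SGIMC class at rank one.

\section{Conclusions}
\label{sec:conclusion}
For the squared and logistic losses, sparse IMC admits a global guarantee at a cost linear in the number of features, with no condition on the features beyond boundedness. For large \(n\), the number of entries this takes is given by the classical rates of distribution testing and learning. The matching lower bounds are unconditional for communication and for alternating schemes. For general algorithms they depend on the hardness of the light bulb problem.

Several questions remain. The polynomial overhead in \(1/\rho\) has high degree, and we have not tested the algorithm numerically. Our analysis uses that the loss is linear in the label, so it does not cover the hinge or absolute loss. The lower bounds in models (U) and (A) are proved only for tall matrices.

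\appendix

\section{Tools for the analysis}
We use four standard facts.
\begin{lemma}[Symmetrization and contraction~\cite{LT}]
\label{lem:rad}
Let \(o_1,\dots,o_m\) be i.i.d.\ and let \(\varepsilon_e\) be independent uniform signs. If \(\varphi(o,p)\) is \(L\)-Lipschitz in \(p\) and \(\varphi(o,0)=0\), then for any class of functions \(f\),
\[
\EE\sup_f\Bigl|\frac1m\sum_e\varphi(o_e,f(o_e))-\EE\varphi(o,f(o))\Bigr|
\le4L\,\EE\sup_f\Bigl|\frac1m\sum_e\varepsilon_ef(o_e)\Bigr| .
\]
\end{lemma}

\begin{lemma}[Frank--Wolfe, cf.~\cite{Jaggi}]
\label{lem:fw}
Let \(\Phi\) be convex on a convex set \(\DC\ni z^*\), and suppose that for all \(z,z'\in\DC\) and \(\alpha\in[0,1]\),
\[
\Phi(z+\alpha(z'-z))\le\Phi(z)+\alpha\langle\nabla\Phi(z),z'-z\rangle+\alpha^2C_\Phi/2 .
\]
Let \(z_{k+1}=z_k+\frac2{k+2}(z'_k-z_k)\), where \(z_0,z'_k\in\DC\) and \(\langle\nabla\Phi(z_k),z'_k-z^*\rangle\le\Delta\). Then \(\Phi(z_k)-\Phi(z^*)\le\Delta+2C_\Phi/(k+2)\) for \(k\ge1\).
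\end{lemma}
Indeed, \(h_k=\Phi(z_k)-\Phi(z^*)-\Delta\) satisfies \(h_{k+1}\le(1-\alpha)h_k+\alpha^2C_\Phi/2\) with \(\alpha=2/(k+2)\), and the claim follows by induction.

\begin{lemma}[Fano's inequality]
\label{lem:fano}
Let two random variables have mutual information \(\mathcal I\). An event of probability at most \(e^{-x}\) under the product of their laws has probability at most \((\mathcal I+\ln2)/x\) under their joint law.
\end{lemma}

\begin{lemma}[Set disjointness~\cite{KS,Razborov}]
\label{lem:disj}
Two machines with shared randomness each hold a subset of \(\{1,\dots,D\}\). Deciding with error at most \(1/3\) whether the sets are disjoint or have exactly one common element requires \(\Omega(D)\) bits.
\end{lemma}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection{Product sampling}
\paragraph{Four good events.}
Let \(\Psi(W)=\EE_\pi\psi(\xv_i^\T W\yv_j)\) and \(\Lambda=7B\sqrt{KR}/\delta\). Each of the following lines holds with probability at least \(0.99\):
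\begin{gather}
\textstyle\sum_jQ_j^2/\nu_j\le\kappa,\qquad \mathcal V^2:=\sum_jQ_j^2/\nu_j^2\le2n\kappa;\label{eq:g1}\\
\|Xu\|_P\le\|u\|_X,\quad\|Yv\|_\nu\le\|v\|_Y\quad\text{for all \(K\)-sparse }u,v;\label{eq:g2}\\
\max_{a,b}|\hat\Sigma_{ab}-\Sigma_{ab}|\le\delta/\sqrt{KR};\label{eq:g3}\\
\sup_{\|W\|_1\le\Lambda}|\hat\Psi(W)-\Psi(W)|\le B\delta.\label{eq:g4}
\end{gather}

Line~\eqref{eq:g1} is trivial in model (K). In model (U), the binomial bound \(\EE(1+N_j)^{-1}\le1/((m_0+1)Q_j)\) shows that the first sum has mean at most \(2n/m_0\). Markov's inequality and \(\nu_j\ge1/(2n)\) give~\eqref{eq:g1}.

For~\eqref{eq:g2}, Hoeffding's inequality shows that all pilot second moments are accurate to \(1/K\). Hence \(\|Xu\|_P^2\le\|Xu\|_{\hat P}^2+\|u\|_1^2/K\le\|u\|_X^2\), and similarly for \(v\). Line~\eqref{eq:g3} also follows from Hoeffding's inequality.

For~\eqref{eq:g4}, split the \(t\times t\) pilot grid into \(t\) cyclic diagonals. Each diagonal is an i.i.d.\ sample from \(\pi\). By Lemma~\ref{lem:rad}, the supremum has mean at most \(4\Lambda\sqrt{2\ln(2d_1d_2)/t}\le B\delta/100\), and Markov's inequality applies.

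\paragraph{The test.}
Assume~\eqref{eq:g1} and~\eqref{eq:g2}. Every tested vector \(u\) is \(K\)-sparse and has \(\|u\|_X^2\le2\). Since \(i\) and \(j\) are independent, the variable \(\ell\,\xv_i^\T u\) has mean \(F_j(u)\) and second moment at most \(2\), given \(j\).

Let \(h(e,e')\) be the summand in \(\hat\EC(u)\), with value zero if \(j_e\ne j_{e'}\). Then \(\EE h=\EC(u)\) and \(\EE h^2\le4\mathcal V^2\). Since \(Q_j/\nu_j\le\mathcal V\),
\[
\EE\bigl(\EE[h\mid e]\bigr)^2\le2\sum_jQ_j^3F_j(u)^2/\nu_j^2\le2\mathcal V\EC(u).
\]
Summands with no common observation are independent. As \(m_1\ge100\mathcal V/\delta^2\),
\[
\mathrm{Var}\,\hat\EC(u)\le\frac{4\mathcal V^2}{m_1^2}+\frac{4\mathcal V\EC(u)}{m_1}\le\frac{\delta^4}{2500}+\frac{\delta^2\EC(u)}{25}.
\]
If \(\EC(u)\le\delta^2/4\) or \(\EC(u)\ge\delta^2\), Chebyshev's inequality puts \(\hat\EC(u)\) on the wrong side of \(\delta^2/2\) with probability below \(1/5\). After taking medians, with probability at least \(0.99\) none of the at most \(Rd_1\) tests makes such an error.

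\paragraph{Screening terminates.}
Fix the set \(A\) at the start of a round, and draw \(a_1,\dots,a_K\) independently from it. For \(0\le k<K\), let \(\zeta_k\) be the residual of \(\ev_{a_{k+1}}\) after projection onto the span of \(\ev_{a_1},\dots,\ev_{a_k}\). The \(\zeta_k\) are orthogonal and have squared norms at most \(2\). They lie in a coordinate subspace of dimension at most \(K\), on which \(|F_j(u)|\le\|Xu\|_P\le\|u\|_X\). Bessel's inequality gives \(\sum_kF_j(\zeta_k)^2\le2\) for every \(j\). Therefore
\[
\EE\,\frac1{|A|}\sum_{a\in A}\EC(\xi_a)=\frac1K\,\EE\sum_{k=0}^{K-1}\EC(\zeta_k)\le\frac{2\kappa}K\le\frac{\delta^2}8 .
\]
In expectation, at most half of the residuals have energy above \(\delta^2/4\). So the probability that no test errs and \(A\) is nonempty after \(R\) rounds is at most \(2^{-R}d_1\le0.01\).

Altogether, with probability at least \(0.94\), lines~\eqref{eq:g1}--\eqref{eq:g4} hold and \(\EC(\xi_a)\le\delta^2\) for every \(a\). We assume this from now on.

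\paragraph{The surrogate is accurate.}
In each atom, the estimate differs by at most \(2\delta\) from the inner product of the matrix with \(\Sigma\). For type I this follows from~\eqref{eq:g3} and \(|T|\le KR\). For type II it follows from~\eqref{eq:cert} and~\eqref{eq:g2}. The \(\ell_1\)-norms of the two types are at most \(2\sqrt{KR}\) and \(5\sqrt K/\delta\), so \(\|W\|_1\le\Lambda\) on \(\DC\). Since \(r(XWY^\T)=\Psi(W)-\langle W,\Sigma\rangle\), line~\eqref{eq:g4} gives
\begin{equation}
\label{eq:sur}
|\Phi(W,q)-r(XWY^\T)|\le5B\delta\qquad\text{on }\DC .
\end{equation}
Fix \(W^*\) with \(\|W^*\|_1\le B\), and put \(q^*=\sum_{a,b}W^*_{ab}z_a^\T\hat\Sigma\ev_b\). Then \((W^*,q^*)\in\DC\), because \(\ev_a\ev_b^\T=z_a\ev_b^\T+\xi_a\ev_b^\T\) and both sets of atoms are symmetric.

\paragraph{The directions are good.}
The residuals selected in the construction of \(T'\) are orthogonal and have squared norms at most \(3\). Also \(|(Hv)_i|\le\|Yv\|_{\hat Q}\le\|v\|_Y\). Bessel's inequality, averaged over \(i\sim\hat P\), gives \(|T'|\delta^2\le3\). So the second atom is admissible.

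At termination, \(|\xi_a^\T G(\ev_b-\Pi\ev_b)|\le\|X\xi_a\|_{\hat P}\,\delta\le2\delta\) for all \(a,b\). The vectors \(\pm\Pi\ev_b\) are feasible choices of \(v\). Hence the chosen atom of type II has value at most \(-\max_{a,b}|\xi_a^\T G\ev_b|+2\delta\). The chosen atom of type I has value at most \(-\max_{a,b}|z_a^\T(G-\hat\Sigma)\ev_b|\). On the other hand,
\[
\langle G,W^*\rangle-q^*=\sum_{a,b}W^*_{ab}\bigl(z_a^\T(G-\hat\Sigma)\ev_b+\xi_a^\T G\ev_b\bigr).
\]
Thus Lemma~\ref{lem:fw} applies with \(\Delta=2B\delta\).

On \(\DC\) we have \(\|XWY^\T\|_{\hat P\otimes\hat Q}\le(2+2\sqrt2)B\le5B\), so we may take \(C_\Phi=100B^2\). The final value of \(\Phi\) is at most \(\Phi(W^*,q^*)+4B\delta\). By~\eqref{eq:sur}, the excess risk is at most \(14B\delta=\eps\).

\paragraph{Sample size.}
Screening uses \(O(\sqrt{n\kappa}\,\rho^{-2}\ln^2d)\) observations, and \(m_2=O(\kappa\rho^{-4}\ln^2d)\). This proves the bound in model (K).

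In model (U), \(\kappa=O(1+n^{1/3}\rho^{4/3})\), and we also pay for \(m_0\) and for \(t=O((\kappa^2\rho^{-4}+\kappa\rho^{-6})\ln^2d)\). Apart from \(m_*\) and terms bounded by \(\rho^{-8}\), the terms that occur are
\[
n^{1/2}\rho^{-2}=m_*^{3/4}(\rho^{-4})^{1/4}\quad\text{and}\quad n^{1/3}\rho^{-14/3}=m_*^{1/2}(\rho^{-8})^{1/2}.
\]
Both are at most \(m_*+\rho^{-8}\).

\paragraph{Time and communication.}
There are \(O(B/\rho)=O(\rho^{-2})\) Frank--Wolfe steps. Every operation scans the features of one side and spends \(\poly(m)\) time on each. Under uniform sampling, \(K\), \(t\) and \(m_2\) are \(\poly(1/\rho,\ln d)\). We then sort the batches by column and evaluate features only at colliding observations. A pair of batches has \(m_1^2/n=O(\rho^{-4})\) collisions in expectation, which gives the stated time. Each step adds at most one row feature outside \(T\) and at most \(1+3/\delta^2\) column features, which gives the support sizes.

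Screening involves only \(X\). The first machine sends the lists \(a_1,\dots,a_k\). In each step, the second machine announces \(b\) and \(T'\), and the first announces \(a\) and the round in which it was removed. Every announced feature is sent with its values on the pilot samples and on the observations. Both machines can then recompute the two atoms.

\subsection{Arbitrary sampling}
The class \(\FC\) contains every \(XWY^\T\) with \(\|W\|_1\le B\), since \(\|Y\ev_b\|_2\le\sqrt n\). Its Rademacher average is at most
\[
\frac{B\sqrt n}m\,\EE\max_a\Bigl\|\sum_e\varepsilon_eX_{i_ea}\ev_{j_e}\Bigr\|_2\le B\sqrt{\frac nm}\bigl(1+\sqrt{2\ln d_1}\bigr).
\]
Indeed, each norm has mean at most \(\sqrt m\) and, by bounded differences, is sub-Gaussian with variance proxy \(m\). The loss is \(2\)-Lipschitz. For \(m\ge Cn\rho^{-2}\ln d\), Lemma~\ref{lem:rad} shows that with probability \(0.9\) the empirical value of \(r(f)-r(0)\) is accurate to \(\eps/3\) on \(\FC\).

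The entries of any \(f\in\FC\) are at most \(B\sqrt n\) in absolute value. By Lemma~\ref{lem:fw} with \(\Delta=0\), \(O(B^2n/\eps)\) steps give optimization error \(\eps/3\). Each step costs \(d\cdot\poly(m)\). The only communication is the spanning set of columns of \(Y\). \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We construct the test in part (b) and then deduce part (a). Fix a small constant \(\eta=\eta(\theta_0)>0\). Below, \(o(1)\) tends to zero as \(c\to0\), uniformly in the remaining parameters. Constants in \(O(\cdot)\) may depend on \(\eta\) and \(\theta_0\), while \(C\) is absolute. We may assume \(m=\lfloor c\,m_*\rfloor\), which tends to infinity. Put
\[
\tau=2\rho/\eta,\qquad S=\lfloor B/\tau\rfloor,\qquad\gamma=S\tau^2,\qquad D=\lfloor\rho^2d_1\rfloor .
\]
We use this choice only through the properties
\[
S\tau\le B,\qquad\eps\le\eta\gamma,\qquad\gamma=o(1),\qquad\rho\le\tau=O(\rho).
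\]
They imply \(\tau=o(1)\), \(S\le\rho^{-2}\) and \(n\ge\tau^{-4}\). The version for comparators with one nonzero entry is obtained with \(S=1\), \(\tau=\sqrt{\eps/\eta}\) and \(\sqrt\eps\) in place of \(\rho\).

The bound on \(m\) gives
\begin{equation}
\label{eq:small}
\frac{m^2\tau^4}n=o(1)\ \text{in (K)},\qquad\frac{m^3\tau^4}{n^2}=o(1)\ \text{in (U)},\qquad\frac{m\tau^2}n=o(1)\ \text{in (A)},
\end{equation}
and \(m/n=o(1)\) in models (K) and (U). On each side we use \(S\) blocks of \(D\) features. Unused features and rows are zero, and all labels are \(\pm1\).

Let \([p]\) denote \(p\) clipped to \([-\frac12,\frac12]\), so that \((p-[p])^2\le p^4\). Let \(h(p)\) be \(\psi'(p)\) clipped to \([-1,1]\), and let \(\psi^*\) be the convex conjugate of \(\psi\). For both losses and \(|\mu|\le\frac12\), we have \(\psi''\le1\), \(\psi(p)\le p^2/2\) and \(\psi^*(\mu)\le\mu^2/2+\mu^4\). Hence
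\begin{equation}
\label{eq:loss}
\tfrac12(h(p)-\mu)^2\le\psi(p)-\mu p+\psi^*(\mu)\le\tfrac12(p-\mu)^2+\mu^4 .
\end{equation}
We write \(h\) for the matrix with entries \(h(f_{ij})\), where \(f\) is the output of the learner.

\subsection{Product sampling}
\paragraph{The ideal experiment.}
All features are independent uniform signs. Each block \(s\) has a uniformly random hidden pair \((a_s,b_s)\). Put
\[
Z^s_{ij}=X_{ia_s}Y_{jb_s},\qquad f^*=\tau\sum_{s=1}^SZ^s .
\]
This is a bilinear model of \(\ell_1\)-norm at most \(B\).

In model (K), \(\pi\) is uniform, \(M=[f^*]\), and we draw \(m\) observations. All columns are called \emph{light}.

In model (U), \(P\) is uniform. Put \(\lambda=4m/n\). Independently, each column is \emph{heavy} with probability \(\eta\lambda\) and light otherwise. Heavy columns have weight \(1\) and \(M=0\). Light columns have weight \(\lambda\) and \(M=[f^*]\). The law \(Q\) is proportional to the weights. Each column receives an independent Poisson number of observations, with mean equal to its weight. The observations are put in random order and the learner gets the first \(m\). Given that there are at least \(m\), these are i.i.d.\ from \(\pi\).

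The total weight is at least \(4m\), and with probability \(1-o(1)\) there are at most \(8\eta m\) heavy columns. So in both models, with probability \(1-o(1)\), the heavy mass is at most \(2\eta\), every \(Q_j\ge1/(2n)\), and the number of observations lies in \([m,8m]\).

Call the ordered list of observed positions the \emph{pattern}. Let \(I\) and \(J\) be the rows and columns that it avoids. Choose a uniformly random block \(s\) and a uniformly random matching \((i_l,j_l)\), \(l\le n'=\lfloor n/2\rfloor\), in \(I\times J\). Draw conditionally independent signs \(\sigma_l\) with means \(\theta_0Z^s_{i_lj_l}\). The learner sees none of these. The test accepts if
\[
\Theta=\frac1{n'}\sum_l\sigma_lh_{i_lj_l}\ge\theta_0\tau/4 .
\]

\paragraph{The test accepts in the ideal experiment.}
Each entry of \(f^*\) has second moment \(\gamma\) and fourth moment at most \(3\gamma^2\). Let \(\mathcal S\) be the event that the learner succeeds and the typical properties above hold. On \(\mathcal S\), inequality~\eqref{eq:loss} gives
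\[
\|h-f^*\|_\pi^2\le2\|h-M\|_\pi^2+2\|M-f^*\|_\pi^2\le4\|M-f^*\|_\pi^2+4\EE_\pi M_{ij}^4+4\eps .
\]
The features are independent of the column types, so
\[
\EE\bigl[\|h-f^*\|_\pi^2\,1_{\mathcal S}\bigr]\le4(3\gamma^2+2\eta\gamma)+12\gamma^2+4\eta\gamma\le13\eta\gamma .
\]
Let \(\langle\cdot,\cdot\rangle\) be the inner product for the uniform law on \(I\times J\). On \(\mathcal S\) this law is at most \(8\pi\). The Gram matrix \(\Gamma\) of \(Z^1,\dots,Z^S\) satisfies \(\EE\|\Gamma-\mathrm{Id}\|_F^2\le S^2/(|I||J|)=o(1)\), given a typical pattern. We may therefore add \(\|\Gamma-\mathrm{Id}\|\le\sqrt\eta\) to \(\mathcal S\). Then, on \(\mathcal S\),
\[
\sum_{s'=1}^S(\langle h,Z^{s'}\rangle-\tau)^2\le2\|\Gamma\|\langle h-f^*,h-f^*\rangle+2\eta S\tau^2 .
\]
The expectation of the right side on \(\mathcal S\) is at most \(C\eta S\tau^2\). Since \(s\) is uniform, Markov's inequality gives \(\langle h,Z^s\rangle\ge\tau/2\) with probability at least \(0.9-4C\eta-o(1)\).

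Given everything except the matching and the signs, \(\Theta\) has mean \(\theta_0\langle h,Z^s\rangle\). Its variance is \(O(1/n)\), because two pairs of the matching are within total variation \(O(1/n)\) of independent. As \(n\tau^2\to\infty\), the test accepts with probability at least \(0.8\) when \(\eta\) and \(c\) are small.

\paragraph{The simulation.}
We now generate this experiment approximately, building block \(s\) from the light bulb input. Draw \(s\), the column types, the pattern, the matching and all other blocks with their hidden pairs as above. View the pattern as a bipartite multigraph. Reject if it is not a forest, if its size is outside \([m,8m]\), or, in model (U), if a row is repeated.

For an observation \(e\), write \([f^*_e]=\alpha_e+\beta_eZ^s_e\). The coefficients depend only on the other blocks, and \(|\alpha_e|\le\frac12\), \(|\beta_e|\le\tau\). Draw the label \(\ell_e\) with mean \(\alpha_e\) in a light column and with mean \(0\) in a heavy one. Put \(\theta_e=\ell_e\beta_e/(1+\ell_e\alpha_e)\), so that \(|\theta_e|\le2\tau\) and
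\begin{equation}
\label{eq:factor}
1+\ell_e[f^*_e]=(1+\ell_e\alpha_e)(1+\theta_eZ^s_e).
\end{equation}
Let \(k_0=\lfloor\theta_0/(4\tau)\rfloor\). Fill block \(s\) as follows, using a new input pair \((\phi,\phi')\) each time.
\begin{itemize}
\item In each light component with \(k\le k_0\) edges, choose one edge \(e=(i,j)\) uniformly. Draw a sign \(\varsigma\) with mean \(k\theta_e/\theta_0\). Give \(\varsigma\phi\) to row \(i\) and \(\phi'\) to column \(j\).
\item For each matched pair, draw a uniform sign \(\sigma_l\). Give \(\sigma_l\phi\) to row \(i_l\) and \(\phi'\) to column \(j_l\).
\item Give independent uniform signs to all other rows and columns.
\end{itemize}
Run the learner and apply the test.

Under the null hypothesis, the signs \(\sigma_l\) are independent of the matching and of the input of the learner. Thus \(\EE\Theta^2\le1/n'\), and the test accepts with probability \(o(1)\).

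\paragraph{Comparison under the planted hypothesis.}
Identify \((a_s,b_s)\) with the light bulb pair. We show that the two experiments are within total variation \(o(1)\) once the column types are forgotten. This suffices, since neither the learner nor the test uses the types.

Condition on \(s\), the hidden pairs, the pattern, the matching and the other blocks. The column types remain independent, by the Poisson sampling. Both laws then factor over the components, the matched pairs and the remaining rows and columns. On a matched pair both have density \(1+\theta_0\sigma_lZ^s_{i_lj_l}\). On the remaining rows and columns both are uniform.

Consider a component with \(k\) edges. It is a tree, so its \(Z_e^s\) are independent uniform signs when the features are uniform. By~\eqref{eq:factor}, the labels have the same law in both experiments. Let \(w\) be the conditional probability, given also the labels, that the component is light. For \(k\le k_0\), its features in block \(s\) have conditional densities
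\[
1-w+w\prod_e(1+\theta_eZ^s_e)\qquad\text{and}\qquad1+w\sum_e\theta_eZ^s_e
\]
in the ideal and simulated experiments, respectively. These agree for \(k=1\). The second is at least \(\frac12\), so by orthogonality of the products of the \(Z_e^s\), their \(\chi^2\)-divergence is at most
\[
2w^2\sum_{l\ge2}\binom kl(2\tau)^{2l}\le32w^2k^2\tau^4 .
\]
For \(k>k_0\), the total variation distance is at most \(w\). By Pinsker's and Jensen's inequalities, it remains to show that the pattern is rejected with probability \(o(1)\), and that
\begin{equation}
\label{eq:sums}
\tau^4\,\EE\sum_{\text{components},\,k\ge2}w^2k^2=o(1),\qquad
\EE\sum_{\text{components},\,k>k_0}w=o(1).
\end{equation}

In model (K), \(w=1\). The expected number of cycles, including repeated positions, is at most \(\sum_{l\ge1}(m/n)^{2l}=o(1)\). Two observations share a row or a column with probability at most \(2/n\). By Cayley's formula, the expected number of connected sets of \(k\) observations is at most
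\[
\binom mkk^{k-2}(2/n)^{k-1}\le k^{-2}\,\mathrm e\,m\,(2\mathrm e\,m/n)^{k-1}.
\]
The two quantities in~\eqref{eq:sums} are therefore \(O(m^2\tau^4/n)\) and \(O(2^{-k_0}m^2/n)\). Both are \(o(1)\) by~\eqref{eq:small}, since \(2^{-k_0}=O(\tau^4)\).

In model (U), a row is repeated with probability \(O(m^2/n^3)=o(1)\). Otherwise each component is a single column. A column is light with \(k\) observations with probability at most \(\lambda^k/k!\). It is heavy with \(k\) observations with probability \(\eta\lambda/(\mathrm e\,k!)\). The labels change the odds by a factor of at most \((3/2)^k\). Hence, for \(k\ge2\),
\[
w\le\frac{\mathrm e\,(3\lambda/2)^k}{\eta\lambda}=O(\lambda).
\]
Also, the expectation of \(w\) on the event that the column has \(k\) observations is at most \(\lambda^k/k!\). The two quantities in~\eqref{eq:sums} are therefore \(O(n\lambda^3\tau^4)\) and \(O(n\lambda^3/k_0!)\). Both are \(o(1)\) by~\eqref{eq:small}.

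Thus the test accepts with probability at least \(0.8-o(1)\) under the planted hypothesis.

\subsection{Arbitrary sampling}
Let \(\mathcal H\) be a multiset of \(O(S^2)\) vectors in \(\{\pm1\}^S\) whose coordinates are unbiased and \(4\)-wise independent under the uniform law~\cite{ABI}. Index \(n|\mathcal H|\le n^3\) rows by pairs \((j,\chi)\) with \(\chi\in\mathcal H\). Let \(\pi\) be uniform on the positions \(((j,\chi),j)\). Inner products and norms now refer to \(\pi\).

For every column \(j\) and block \(s\), draw a uniform sign \(\sigma_{js}\) and take a new input pair \((\phi,\phi')\). In block \(s\), give \(\phi'\) to column \(j\) and \(\chi_s\sigma_{js}\phi\) to each row \((j,\chi)\). On the support of \(\pi\) put
\[
g=\tau\sum_s\chi_s\sigma_{js},\qquad M=[g].
\]
Then \(\|g\|^2=\gamma\), and both \(\|M-g\|^2\) and \(\EE_\pi M_{ij}^4\) are at most \(3\gamma^2\). The test runs the learner and accepts if \(r(f)\le-\theta_0^2\gamma/4\). It can compute \(r(f)\), since it knows \(M\).

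Under the planted hypothesis, put weight \(\theta_0\tau\) on the hidden pair in every block. The resulting model \(f^*\) has \(\|f^*\|^2=\theta_0^2\gamma\) and \(\langle f^*,g\rangle=\theta_0\gamma\bar\zeta\), where \(\bar\zeta\) is the average of \(nS\) independent signs of mean \(\theta_0\). With probability \(1-o(1)\),
\[
r(f^*)\le\tfrac12\|f^*\|^2-\langle f^*,M\rangle=-\theta_0^2\gamma/2+o(\gamma).
\]
For \(\eta\le\theta_0^2/8\), the test accepts with probability at least \(0.9-o(1)\).

Under the null hypothesis, \(\sigma\) is independent of \(X\), \(Y\) and the sampled positions. A label of mean \(\mu\) has Kullback--Leibler divergence at most \(\mu^2\) from a uniform sign. So the mutual information between \(\sigma\) and \(h\) is at most \(m\gamma\).

By~\eqref{eq:loss} and the bound on \(\psi^*\), we have \(r(f)\ge\frac12\|h\|^2-\langle h,M\rangle-3\gamma^2\). Acceptance therefore implies \(h\ne0\) and
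\[
\frac{\langle h,g\rangle}{\|h\|}\ge\sqrt{\theta_0^2\gamma/2-6\gamma^2}-\sqrt3\,\gamma\ge\theta_0\sqrt\gamma/2 .
\]
For fixed \(h\), the left side is a linear form in \(\sigma\). By Bessel's inequality, its squared coefficients sum to at most \(\tau^2/n\). If \(\sigma\) were independent of \(h\), Hoeffding's inequality would bound the probability of this event by \(\exp(-\theta_0^2nS/8)\). By Lemma~\ref{lem:fano} and~\eqref{eq:small}, the test accepts with probability at most
\[
\frac{8(m\gamma+\ln2)}{\theta_0^2nS}=o(1).
\]

In all three models the reduction uses at most \(n^2\) input pairs, one call to the learner and \(d\cdot\poly(n)\) further operations. This proves part (b).

\subsection{Communication}
Take \(\theta_0=1\), decreasing \(c\) if necessary. In each reduction, \(X\) is built from the vectors \(\phi\) and shared randomness, and \(Y\) from the vectors \(\phi'\) and shared randomness. The observations depend on shared randomness alone. The decision depends on \(f\) and shared randomness. So a two-machine learner solves the light bulb problem with one extra bit, when one machine holds the \(\phi\) and the other holds the \(\phi'\).

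Take an instance of Lemma~\ref{lem:disj}, and pad each set to size \(D\) with elements private to its owner. Using shared randomness, assign an independent uniform string in \(\{\pm1\}^{n^2}\) to every possible element. Each machine orders the strings of its elements at random and uses them as its \(D\) coordinates. Disjoint sets give exactly the null law. Sets with one common element give exactly the planted law with \(\theta_0=1\). By Lemma~\ref{lem:disj}, the learner exchanges \(\Omega(D)=\Omega(\rho^2d)\) bits. \qed

\end{document}
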